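# Conditional lower bounds that separate stochastic watershed cuts from network reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic watershed cut measures the uncertainty of a seeded segmentation by randomizing the edge weights. Straehle et al. related it to two-terminal network reliability, which is #P-hard but becomes easy on graphs of small treewidth and can be approximated with small relative error. We show that the watershed is harder in both respects, already with two seeds and identically distributed weights. Under the Strong Exponential Time Hypothesis, a label probability on graphs with $m$ edges and treewidth $k\ge3$ (seeds excluded) cannot be computed exactly in time $O(m^{k-1-\varepsilon})$. This exponent is optimal up to an additive constant: time $\tilde O(m^{k+4})$ suffices for fixed $k$ and a bounded number of distinct input weights. On general graphs, the probability that a node is foreground while a given neighbor is background is NP-hard to approximate within a factor $2^{m^{1/5}}$.

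## 1 Introduction

Guided interactive segmentation sends the user to the places where the current result is least certain. Straehle, Koethe, Knott, Briggman, Denk and Hamprecht [1] find these places by recomputing a seeded watershed cut under random edge weights. They justify sampling by a reduction from two-terminal network reliability, which shows that the label probabilities are #P-hard. They also propose a converse reduction to a series of reliability problems on essentially the same graph.

A close link of this kind would suggest two improvements over sampling. First, reliability can be computed exactly in time $f(k)m^{O(1)}$ on graphs of treewidth $k$, which is attractive for thin, elongated volumes. Second, it can be approximated with small *relative* error, which is attractive for rare but costly segmentation errors. We ask how far these improvements extend to the watershed.

Our lower bounds use two seeds and the noise model of [1], at any fixed rational noise level. They are conditional on the Exponential Time Hypothesis (ETH), its strong form (SETH) [2, 3], or P ≠ NP. The contributions are:

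- We determine the exponent of exact label probabilities up to an additive constant. Under SETH, for treewidth $k\ge3$ and boundedly many distinct input weights, it lies between $k-1$ and $k+4$. The lower bound needs only one input weight.
- We deduce that, under ETH, no efficient reduction to reliability keeps the treewidth bounded. With three input weights, we obtain lower bounds for thin voxel grids, for the winning label, and for the exact limits of both non-local stochastic estimators of [1].
- We prove that oriented boundary probabilities on general graphs are NP-hard to approximate within a factor $2^{m^{1/5}}$.

## 2 Background and related work

A seeded watershed cut is a minimum spanning forest rooted at the seeds [4]. Some of its probabilistic variants are tractable, such as those with random seeds [5] or with a Gibbs distribution over forests [6]. For random edge weights, the closest earlier result is the #P-hardness proof of [1], which uses discrete weight distributions. It cannot make the watershed harder than reliability, since its instances are reliability instances. With identically distributed weights, the label probability equals the unit-weight *Karger potential* of Jenner et al. [7], who remark that exact evaluation appears infeasible. Our bounds apply to that potential too.

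Reliability is fixed-parameter tractable in the treewidth [8], and Feng, Fu and Guo [9] recently gave a fully polynomial randomized approximation scheme for it. Two other counting problems are known to be polynomial for each fixed treewidth, yet W[1]-hard: linear extensions [10, 11] and path length probabilities [12] (see also [13]). These results do not cover minimum spanning forests, and W[1]-hardness alone does not determine an exponent.

We borrow several ideas. Ponds and outlets come from invasion percolation [14]. Padding an ordering problem so that unwanted terms vanish modulo a prime is due to Brightwell and Winkler [15], and Arenas, Schild and Subercaseaux [16] similarly select orderings by the order of a pole. Our algorithm adapts the interpolation method of Kangas, Koivisto and Salonen [11]. The approximation bound combines Moore–Shannon amplification [17] with a two-path encoding of satisfiability in the style of Even, Itai and Shamir [18].

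## 3 Lower bounds for watershed cuts

Section 3.1 fixes the model. Section 3.2 treats exact label probabilities, and Section 3.3 approximate boundary probabilities. All proofs are in the Appendix.

### 3.1 Watershed cuts and stochastic graphs

Let $G=(V,E)$ be a connected graph with $m$ edges, a foreground seed $a$ and a background seed $b$. Parallel edges are allowed unless $G$ is called simple. Given distinct positive edge weights, *flooding* builds a forest by examining the edges in increasing order. It rejects an edge if both ends lie in one tree, or if both lie in trees that contain a seed. All other edges are accepted. The label $x_v$ is $1$ if $v$ ends up in the tree of $a$, and $0$ otherwise.

**Definition 3.1 (Stochastic watershed cut [1])** *Fix a rational $\beta>0$. Each edge has a positive integer base weight $w_e$, and flooding is run on independent weights $w'_e\sim\mathrm{Unif}(w_e,(1+\beta)w_e)$. The label probability of a non-seed node $v$ is $p_v=\Pr[x_v=1]$. The graph is flat if all $w_e=1$.*

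Only the order of the weights matters. On a flat graph we may therefore use any common continuous distribution, and $m!\,p_v$ is an integer. To *compute* $p_v$ means to output it as a reduced fraction.

**Definition 3.2 (Width)** *The width of $G$ is the treewidth of $G-\{a,b\}$.*

The treewidth of $G$ itself exceeds its width by at most two.

### 3.2 Exact label probabilities

**Theorem 3.3** *Consider simple flat graphs of width at most $k$, supplied with a corresponding tree decomposition.*

*(a) Under SETH, for every $k\ge3$ and $\varepsilon>0$, no algorithm computes $p_v$ in time $O(m^{k-1-\varepsilon})$.*

*(b) Under ETH, no algorithm computes $p_v$ in time $f(k)m^{o(k)}$, for any function $f$.*

Informally, a dynamic program for reliability records which nodes of a separator are connected. For the watershed it must also record when each of them is flooded, at the cost of a factor $m$ per node. The next theorem shows that this is enough.

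**Theorem 3.4** *Let $G$ have $g$ distinct base weights of at most $\lambda$ bits. Given a tree decomposition of $G-\{a,b\}$ of width $k$ with $O(m)$ bags, $p_v$ can be computed in*
$$f(k)\,g^{k+1}m^{k+4}(\lambda+\log m)^{O(1)}$$
*bit operations, for some function $f$.*

### 3.3 Approximate boundary probabilities

Sampling estimates the probability of any labeling event with small additive error. Relative error is out of reach as soon as the event involves two nodes.

**Theorem 3.5** *Given a simple flat graph of unrestricted width and an edge $uv$, it is NP-hard to approximate $\Pr[x_u=1,\ x_v=0]$ within a factor $2^{m^{1/5}}$.*

## 4 Consequences

### 4.1 Reduction to network reliability

The proof of Lemma 9.5 in [1] expresses $p_v$ as an integral over a threshold $h$. The integrand is the probability that the edges of weight at most $h$ connect $v$ to $a$ but not to $b$. This formula is incorrect. On a star with leaves $v,a,b$ and $\mathrm{Unif}(0,1)$ weights, it gives $\int_0^1h^2(1-h)\,dh=1/12$, whereas $p_v=1/2$ by symmetry.

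The #P-hardness result of [1] is unaffected. However, under ETH no replacement for the formula can be both efficient and structure-preserving.

**Corollary 4.1** *Under ETH, for no function $f$ can $p_v$ be computed on flat graphs of width $k$ in time $f(k)m^{o(k)}$, even with an oracle for two-terminal reliability on graphs of treewidth at most $f(k)$.*

### 4.2 Voxel grids and estimators

**Corollary 4.2** *Under ETH, no algorithm computes $p_v$ in time $f(k)L^{o(k)}$ on the 6-connected $2\times3k\times L$ voxel grid with two seed voxels and three distinct base weights.*

We recall three quantities from [1], in the limit of infinitely many samples.

- The *winning label* of a node is its more probable label.
- Each edge with differently labeled ends selects the heaviest edge on the forest paths from these ends to their seeds. The *stochastic link instability* of an edge is the expected number of times it is selected.
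- The *stochastic segmentation instability* of a node on the border of the winning segmentation is the expected size of its subtree, counted only when its label differs from the winning one.

**Corollary 4.3** *Assume SETH, let $k\ge4$ and $\varepsilon>0$, and consider simple graphs of width at most $k$ with at most three distinct base weights. Neither instability can be computed exactly in time $O(m^{k-1-\varepsilon})$. The winning label of a node cannot be found in time $O(N^{k-2-\varepsilon})$, where $N$ is the input length in bits.*

## 5 Conclusion

Under standard assumptions, the stochastic watershed cut is harder than the problem that was used to prove it hard. For boundedly many base weights, SETH fixes the exponent of exact evaluation at the width plus or minus a constant. For arbitrary base weights, our bounds only place it between $k-1$ and $2k+5$. We also leave open whether a single label probability can be approximated efficiently with small relative error. None of the results limits additive approximation by sampling.

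## 6 Appendix

### 6.1 General

Subset Sum asks whether some subset of $n$ positive integers $s_1,\dots,s_n$ has sum $T$. We use two known bounds.

**Lemma 6.1** *(a) [19] Under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum has no $O(T^{1-\varepsilon}2^{\delta n})$-time algorithm.*

*(b) Under ETH, there is $\delta>0$ such that Subset Sum has no $T^\delta n^{O(1)}$-time algorithm.*

Part (b) follows from the sparsification lemma [3] and the textbook reduction from 3-SAT, in which $n$ and $\log T$ are linear in the number of variables and clauses.

A *link* is a connected subgraph that meets the rest of $G$ only in two terminals $y,z$ and has no seed in its interior. Its *opening time* is the least $h$ such that its edges of weight at most $h$ join $y$ to $z$.

**Lemma 6.2** *Replacing a link by one edge $yz$, weighted by the opening time, changes no label outside the interior of the link.*

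**Proof** Run both floodings side by side. Before the opening time, the link only joins interior nodes to each other or to the tree of one terminal. The edge examined at the opening time has its ends in the trees of $y$ and $z$, so it acts like the edge $yz$. Afterwards, $y$ and $z$ lie in one tree or in two seeded trees. Every tree with both interior and outside nodes contains a terminal, so no later edge of the link merges two trees containing outside nodes. ∎

In particular, subdividing every edge of a flat graph once gives a simple flat graph with the same $p_v$, because the opening times are again independent, identically distributed and continuous.

**Definition 6.3 (Ponds)** *The flooding time $t(y)$ is the minimum, over paths from $y$ to a seed, of the largest weight on the path. Seeds have time $0$. The pond of a non-seed node $y$ is its component in the graph of edges lighter than $t(y)$. Its outlet is the edge of weight $t(y)$.*

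All nodes of a pond have the same flooding time, so the ponds partition the non-seed nodes. The outlet leads from the pond to a node of smaller flooding time. When it is examined, the pond is spanned by one seedless tree, so the outlet is accepted. Hence $x_v=1$ exactly when following outlets from the pond of $v$ leads to $a$.

**Definition 6.4 (Route)** *A route is a sequence $(C_1,e_1,\dots,C_r,e_r)$. The $C_j$ are disjoint seed-free node sets inducing connected subgraphs, $v\in C_1$, and $e_j$ joins $C_j$ to $C_{j+1}$, where $C_{r+1}=\{a\}$. An edge with an end in $C_1\cup\dots\cup C_r$ is charged to the first set it touches.*

For a given route, let $\delta_j\ge1$ count the edges that are charged to $C_j$ and do not lie inside it. Let $R_j(\xi)=\sum_\nu\rho_{j,\nu}\xi^\nu$ be the probability that $G[C_j]$ stays connected when each edge fails independently with probability $\xi$. This is an integer polynomial of degree at most $|E(G[C_j])|$.

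**Lemma 6.5** *On a flat graph,*
$$p_v=\sum_{\text{routes}}\ \sum_{\nu_1,\dots,\nu_r}\ \prod_{j=1}^r\frac{\rho_{j,\nu_j}}{N_j},\qquad N_j=\sum_{i\le j}(\delta_i+\nu_i),\tag{1}$$
*where $0\le\nu_j\le|E(G[C_j])|$. In every term, $0<N_1<\dots<N_r\le m$.*

**Proof** Use exponential weights of mean one, and write $t_j$ for the weight of $e_j$. We claim that a route is the actual sequence of ponds and outlets from $v$ exactly when:

1. $t_1>\dots>t_r$;
2. each $C_j$ is connected by inner edges lighter than $t_j$;
3. the $\delta_j-1$ edges other than $e_j$ that leave $C_j$ and are charged to it are heavier than $t_j$.

Necessity follows from Definition 6.3. Conversely, an edge charged to an earlier set $C_i$ and touching $C_j$ weighs at least $t_i>t_j$. Thus $e_j$ is the lightest edge leaving $C_j$. The route also provides a path from $C_j$ to $a$ with largest weight $t_j$. So $C_j$ is a pond with outlet $e_j$.

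By independence, the route has probability
$$\int_{t_1>\dots>t_r>0}\ \prod_jR_j(e^{-t_j})\,e^{-\delta_jt_j}\,dt.$$
Expanding the polynomials and integrating over $t_1,t_2,\dots$ in turn gives (1). Finally, $\delta_j+\nu_j$ is positive and at most the number of edges charged to $C_j$. ∎

### 6.2 Reducing Subset Sum to a label probability

**Intuition** We build a graph with exactly $Kq$ edges for a large prime $q$. A term of (1) has $q^K$ in its denominator only if the $N_j$ visit all of $q,2q,\dots,Kq$. This forces the ponds to share the edges evenly. Each pond then checks one digit of a Subset Sum instance, and each digit adds only one to the width.

Fix $d\ge2$ and put $K=2d+1$. Discard items larger than $T$. Let $B=\lfloor T^{1/d}\rfloor+1$, and write $s_i=\sum_{j=1}^ds_{ij}B^{j-1}$ with $0\le s_{ij}<B$. For $0\le\ell\le n$ and $\sigma\in\{0,\dots,nB-1\}^d$, define
$$Z(\ell,\sigma)=\#\Big\{I\subseteq\{1,\dots,n\}:\ |I|=\ell,\ \sum_{i\in I}s_{ij}=\sigma_j\text{ for all }j\Big\}.$$
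Put $W=nd(B+4)$ and $U=W(n+1)^d$, and let $q>2U$ be prime. In particular, $q>K$. The flat graph $G(\ell,\sigma,q)$ has three parts.

*Chain.* Take a path $h_0,h'_1,h_1,\dots,h'_d,h_d,a$ and set $v=h_0$. Its $K$ non-seed nodes are the *hubs* $h_j$ and the *spacers* $h'_j$.

*Items.* For each $i$, add a path $h_0,z_{i1},\dots,z_{id},b$ through new nodes. Join each $z_{ij}$ to $h_j$ by one edge, and to $b$ by a bundle of $W(n+1)^{j-1}+s_{ij}$ further edges. Since
$$\sum_{i,j}s_{ij}+n(2d+1)<W,\tag{2}$$
the total number $\Lambda$ of item edges is less than $W((n+1)^d-1)+W=U$.

*Padding.* Define
$$\Lambda_j=\ell W(n+1)^{j-1}+2\ell+\sigma_j\quad(1\le j\le d),\qquad\Lambda_0=\Lambda-\sum_{j=1}^d\Lambda_j.$$
Here $0\le2\ell+\sigma_j<W$, and all of $\Lambda_0,\dots,\Lambda_d$ are less than $U$. Join each hub $h_j$ to $b$ by $q-1-\Lambda_j$ edges, and each spacer to $b$ by $q-1$ edges.

Every hub and spacer thus has more than $q/2$ edges to $b$. The total number of edges is $K+\Lambda+K(q-1)-\Lambda=Kq$.

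**Lemma 6.6** *The graph $G(\ell,\sigma,q)$ has width at most $d+1$, also after every edge is subdivided.*

**Proof** Take a central bag $\{h_0,\dots,h_d\}$ and attach the bags $\{h_{j-1},h'_j,h_j\}$. For each item, attach a path of bags that starts with $\{h_0,\dots,h_d,z_{i1}\}$ and continues with $\{z_{i,j-1},z_{ij},h_j,\dots,h_d\}$ for $j=2,\dots,d$. Each subdivision node needs one more bag of size at most three. ∎

**Lemma 6.7** *In $G(\ell,\sigma,q)$, the number $q^Kp_v$ has denominator prime to $q$, and*
$$K!\,q^Kp_v\equiv(-1)^{nd}Z(\ell,\sigma)\pmod q.$$

**Proof** The $N_j$ in a term of (1) are distinct integers in $[1,Kq]$. At most $K$ of them are divisible by $q$, and none by $q^2$. After multiplication by $q^K$, the term therefore has denominator prime to $q$. It vanishes modulo $q$ unless all of $q,2q,\dots,Kq$ occur among the $N_j$. Call such a term *surviving*.

In a surviving term $N_r=m$. Hence every edge is charged, every $\nu_j$ equals $|E(G[C_j])|$, and $N_j$ counts the edges charged to $C_1,\dots,C_j$. We determine these terms in three steps.

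*Step 1: the order of the ponds.* Every non-seed node has an edge to $b$, and so belongs to a set of the route. No set contains two chain nodes, since it would be charged more than $q$ edges and the $N_j$ would skip a multiple of $q$. The sets are connected, so each spacer forms a singleton.

The first set contains $h_0$, and the last contains $h_d$, the only neighbor of $a$. Thus $\{h'_j\}$ has both a predecessor and a successor in the route, and these must be the sets of $h_{j-1}$ and $h_j$. By induction from $h_0$, the route is
$$H_0,\{h'_1\},H_1,\dots,\{h'_d\},H_d\qquad\text{with }h_j\in H_j.$$
Its outlets are the chain edges. It has exactly $K$ sets, so each is charged exactly $q$ edges. For spacers this is automatic. The set $H_j$ is charged its padding and its outlet, so the condition says that it is charged exactly $\Lambda_j$ item edges.

*Step 2: the contents of the ponds.* Fix $j\ge1$, and let $n_c\le n$ count the indices $i$ with $z_{ic}\in H_j$. By (2), the number of item edges charged to $H_j$ is $W\sum_cn_c(n+1)^{c-1}$ plus a remainder in $[0,W)$. Compare this with $\Lambda_j$. Uniqueness of base-$(n+1)$ expansions gives $n_j=\ell$ and $n_c=0$ for $c\ne j$. Hence
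$$H_j=\{h_j\}\cup\{z_{ij}:i\in I_j\}\qquad\text{with }|I_j|=\ell,$$
and all remaining item nodes lie in $H_0$.

If $i\in I_j$ and $j<d$, then $z_{i,j+1}$ cannot reach $h_0$ within $H_0$. So $I_j\subseteq I_{j+1}$. As the sizes agree, all $I_j$ equal one set $I$.

*Step 3: the digit sums.* For $j\ge1$ and each $i\in I$, the set $H_j$ is charged the bundle at $z_{ij}$, the edge $z_{ij}h_j$, and the path edge leading from $z_{ij}$ towards $b$. Every other item edge touching $H_j$ is charged to an earlier set. The condition on $H_j$ is therefore $\sum_{i\in I}s_{ij}=\sigma_j$. The condition on $H_0$ follows from the others by the definition of $\Lambda_0$.

Conversely, each $I$ counted by $Z(\ell,\sigma)$ defines such a route, and thus exactly one surviving term. In this route $H_0$ induces a union of paths joined at $h_0$, and the other $H_j$ induce stars. So every set $C$ induces a tree, with polynomial $(1-\xi)^{|C|-1}$. The leading coefficients multiply to $(-1)^{nd}$, and the denominators multiply to $K!\,q^K$. ∎

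**Proof of Theorem 3.3** Fix $k\ge3$ and put $d=k-1$. Constants may depend on $d$. Suppose that $p_v$ can be computed in time $O(m^c)$ at width $k$, where $c\ge1$.

The Subset Sum instance is solvable exactly when $Z(\ell,\sigma)>0$ for some $\ell$ and some $\sigma$ with $\sum_j\sigma_jB^{j-1}=T$. In such a vector, $\sigma_1,\dots,\sigma_{j-1}$ determine $\sigma_j$ modulo $B$. So there are at most $n^d$ candidates, and we enumerate them.

Find the $n$ smallest primes above $2U$ by a sieve. Since $U\ge n^2$, Chebyshev's estimates show that they are $O(U)$. Their product exceeds $2^n\ge Z(\ell,\sigma)$, so $Z(\ell,\sigma)$ is zero exactly when it vanishes modulo all of them.

For each triple $(\ell,\sigma,q)$, compute $p_v$ on the subdivided graph. This graph is simple and flat, has width at most $k$ by Lemma 6.6, and has
$$m=2Kq=O(n^{d+1}T^{1/d})$$
edges. The answer has $O(m\log m)$ bits, so the residue in Lemma 6.7 can be extracted in time $m(\log m)^{O(1)}$. Altogether we solve Subset Sum in time
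$$T^{c/d}\,(n\log T)^{O(1)}.$$

For (a), assume without loss of generality that $\varepsilon\le1$, and take $c=d-\varepsilon$. This contradicts Lemma 6.1(a). For (b), a large fixed $k$ makes $c/d$ arbitrarily small, contradicting Lemma 6.1(b). ∎

### 6.3 The exact algorithm

**Intuition** We replace continuous weights by discrete slots and guess the flooding time of every node. The total mass of valid guesses is a polynomial in the number of slots. Ties affect only its lower-order coefficients.

The numbers $w_e$ and $(1+\beta)w_e$ delimit $P<2g$ intervals, numbered in increasing order. Let $\pi_{e,c}$ be the probability that $w'_e$ lies in interval $c$. Given the interval of each edge, all orders within the intervals are equally likely.

For an integer $L$, assign each slot $\tau\in\{1,\dots,PL\}$ to interval $\lceil\tau/L\rceil$, and put $\mu_e(\tau)=\pi_{e,\lceil\tau/L\rceil}$. A map $\omega:E\to\{1,\dots,PL\}$ has *mass* $\prod_e\mu_e(\omega_e)$.

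**Definition 6.8 (Certificate)** *Let $t:V\to\{0,\dots,PL\}$ vanish exactly at the seeds, and let $x:V\to\{0,1\}$ satisfy $x_a=x_v=1$ and $x_b=0$. For $e=yz$, put $t_e=\max(t_y,t_z)$. Call $e$ level if $t_y=t_z$ and $\omega_e<t_e$. Call it descending if $t_y\ne t_z$ and $\omega_e=t_e$; its upper end is then the one with larger $t$. The pair $(t,x)$ is a certificate for $\omega$ if:*

*(i) every edge $e=yz$ with $\omega_e\le t_e$ is level or descending, and has $x_y=x_z$;*

*(ii) every non-seed node is joined, by a possibly empty path of level edges, to the upper end of a descending edge.*

Let $Q(L)$ be the sum, over all $\omega$, of the mass times the number of certificates.

**Lemma 6.9** *$Q$ is a polynomial of degree at most $m$ with $Q(0)=0$, and its coefficient of $L^m$ is $p_v$.*

**Proof** First let $\omega$ be injective. The true flooding times and labels satisfy (i) and (ii), by the properties of ponds.

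Conversely, take any certificate. Applying (ii) repeatedly gives a path from any node $y$ to a seed with all weights at most $t_y$. By (i), every edge $e=yz$ satisfies $t_y\le\max(\omega_e,t_z)$, so no path does better. Hence $t$ is the flooding time. By (i), $x$ is then constant on ponds and across outlets, so it is the true labeling. Thus $\omega$ has one certificate if $v$ is foreground, and none otherwise.

For general $\omega$, condition (ii) makes every nonzero $t_y$ a value of $\omega$. The number of certificates therefore depends only on the weak order that $\omega$ induces on the edges. Group the maps by this weak order and by the interval of each edge. A group with $j_c$ distinct values in interval $c$ has $\prod_c\binom L{j_c}$ members, all of equal mass.

This product is a polynomial in $L$ that vanishes at $0$ and has degree at most $m$. Its degree is $m$ only for injective maps. In that case the leading coefficient $1/\prod_cj_c!$ is the conditional probability of the order, given the intervals. Summing over the groups proves the claim. ∎

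**Algorithm 6.3.1** Exact label probability

1. For $L=1,\dots,m$, compute $Q(L)$ by dynamic programming.
2. Return $\frac1{m!}\sum_{L=1}^m(-1)^{m-L}\binom mLQ(L)$.

**Proof of Theorem 3.4** Step 2 extracts the coefficient of $L^m$, so it is correct by Lemma 6.9.

For step 1, sum over $t$, $x$ and the set $A=\{e:\omega_e\le t_e\}$. These data decide (ii), and the remaining sum over $\omega$ factorizes. An edge $e=yz$ contributes:

- $\sum_{\tau>t_e}\mu_e(\tau)$ if $e\notin A$;
- $0$ if $e\in A$ and $x_y\ne x_z$;
- otherwise $\sum_{\tau<t_e}\mu_e(\tau)$ if $t_y=t_z$, and $\mu_e(t_e)$ if $t_y\ne t_z$.

Use a nice tree decomposition with $O((k+1)m)$ bags [20]. Introduce each edge once, at a bag containing its non-seed ends. A state consists of $t$ and $x$ on the bag, the partition of the bag by level connections made so far, and a mark on each class that has reached the upper end of a descending edge.

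Introducing a node creates an unmarked singleton, with every allowed value of $(t,x)$. Introducing an edge multiplies by its contribution; a level edge merges two classes, and a descending edge marks one. Forgetting the last node of an unmarked class is forbidden, which enforces (ii). A join combines only states with equal $(t,x)$, and merges their partitions and marks.

Each bag costs $f(k)(PL)^{k+1}$ arithmetic operations. The total over all bags and all $L$ is $f(k)g^{k+1}m^{k+3}$, for a larger $f$. For each edge, the $\pi_{e,c}$ have a common denominator of $O(\lambda)$ bits. After these are cleared, all integers have $O(m(\lambda+\log m))$ bits, and fast integer arithmetic gives the bound. ∎

### 6.4 Reducing satisfiability to a boundary probability

**Intuition** The background reaches $v$ in time only by flooding one literal of every variable. The foreground then reaches $u$ only if every clause has a literal left.

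Use $\mathrm{Unif}(0,1)$ weights, and let $N\ge8$ be a power of two. We need three kinds of links.

- A *plain* link is one edge.
- A *delay* is a path of $N$ edges. It opens before $1/2$ with probability $2^{-N}$. It opens before $1-1/N$ with probability $(1-1/N)^N\in[1/4,1/2]$.
- An *$\alpha$-gate*, for $\alpha\in\{1/8,1/4\}$, consists of $N$ blocks in series. A block consists of $\alpha^{-s}/2$ parallel paths of length $s=\log_2(4N)$.

A block is open at time $\alpha$ with probability at most $1/2$. It is still closed at time $2\alpha$ with probability at most $e^{-2N}$. So a gate opens outside its *window* $(\alpha,2\alpha)$ with probability at most $2^{-N}+Ne^{-2N}\le2^{1-N}$. It has $O(N^4\log N)$ edges. By Lemma 6.2, we treat links as single edges.

**Proof of Theorem 3.5** Take a 3-CNF formula with $n$ variables and $M$ clauses. Create nodes $y_0=b,y_1,\dots,y_n=v$ and $c_0=a,c_1,\dots,c_M=u$, and connect them as follows.

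1. For each of the two literals of variable $i$, join $y_{i-1}$ to $y_i$ by a *track* of plain links. Its interior alternates between *guards* and *occurrence nodes*, starting and ending with a guard. There is one occurrence node for each clause containing the literal. The nodes $y_1,\dots,y_n$ also count as guards.
2. Join every guard to $b$ by a $1/4$-gate, and $v$ to $a$ by a $1/8$-gate.
3. Join each occurrence node of clause $j$ to $c_{j-1}$ and to $c_j$ by delays.
4. Add the plain link $uv$.

The graph is simple and connected. Let $S$ be the number of links, and choose $S^2\le N<2S^2$. Write $p=\Pr[x_u=1,\ x_v=0]$.

*Satisfiable formulas.* Fix a satisfying assignment and choose a true occurrence in each clause. Require that:

- every gate opens in its window;
- the links on the tracks of false literals open before $1/8$;
- the delays at the chosen occurrences open before $1-1/N$;
- all other links open after $1-1/N$.

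Each link meets its requirement with probability at least $1/N$, independently of the others. The false tracks then join $v$ to $b$ before any other link at their non-seed nodes opens. In the same way, the chosen delays join $u$ to $a$. Hence $p\ge N^{-S}$.

*Unsatisfiable formulas.* Suppose that every gate opens in its window, that no delay opens before $1/2$, and that $x_u=1$ and $x_v=0$. We derive a satisfying assignment.

When the $1/8$-gate opens, $v$ must already lie in the tree of $b$. Only plain links have opened before then, and $uv$ is the only plain link at $u$. So the forest path from $b$ to $v$ runs through one whole track of each variable. Declare these literals false.

The $1/8$-gate is rejected, so $a$ remains alone until time $1/2$. By that time, the other gates ensure that every guard lies in the tree of $b$. The forest path from $a$ to $u$ therefore avoids $b$, all guards and all false tracks. It must visit $c_0,\dots,c_M$ through a true occurrence of every clause, so the formula is satisfiable.

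For an unsatisfiable formula, the event $x_u=1,\ x_v=0$ thus requires a mistimed gate or delay. Hence $p\le S\,2^{1-N}$.

For large $S$, the two bounds differ by a factor greater than $2^{N/2}$. Also $m=O(N^{9/2}\log N)$, so $m^{1/5}\le N/4$. An approximation within a factor $2^{m^{1/5}}$ therefore decides satisfiability. ∎

### 6.5 Consequences

Fix an integer $D>1+\beta$. Edges of base weight $1$, $D$ and $D^2$ are then always examined in this order.

**Proof of Corollary 4.1** A query of length $N$ can be answered in time $f'(k)N^{O(1)}$ by the reliability algorithm for bounded treewidth [8]. Removing the oracle in this way leaves a running time of the form $f''(k)m^{o(k)}$, contradicting Theorem 3.3(b). ∎

**Proof of Corollary 4.2** Let $G=G(\ell,\sigma,q)$ with $d=k-1$, and let $L$ be its number of edges. Order the edges so that those of each item are consecutive. View the upper layer of the grid as $L$ cross lines, one per edge, and the lower layer as $3k=3d+3$ long lines.

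Represent each hub, spacer and seed by a long line, which uses $2d+3$ lines. Cut the $j$-th remaining line into $n$ pieces representing $z_{1j},\dots,z_{nj}$, so that piece $i$ runs beneath all cross lines of item $i$.

Give base weight $1$ to the grid edges along every representing line or piece and along every cross line. For each edge $yz$ of $G$, its cross line has one vertical edge down to the representative of $y$ and one down to that of $z$. Give these base weights $1$ and $D$, respectively. All other grid edges get $D^2$. Place one seed in each of the lines of $a$ and $b$.

The edges of base weight $1$ form one tree for each node of $G$. The edges of base weight $D$ then reproduce the flooding of $G$ and label every voxel. So $p_v$ is preserved, and the proof of Theorem 3.3(b) applies. ∎

**Proof of Corollary 4.3** In $G(\ell,\sigma,q)$ we have $p_v\le1/3$, since $x_v=1$ requires $h_da$ to be lighter than all padding edges at $h_d$. Take the subdivided graph, with $m$ edges, and add a node $y$ with edges $yv$ and $ya$. The width remains at most $k$.

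First give these two edges base weights $D$ and $D^2$. Then $y$ is always a leaf of the forest, $x_y=x_v$, and $yv$ is the heaviest forest edge. Only $ya$ can select $yv$, and it does so exactly when $x_v=0$. So the stochastic link instability of $yv$ is $1-p_v$. The winning label of $y$ is $0$, so $y$ lies on the border, and its stochastic segmentation instability is $p_v$. The proof of Theorem 3.3(a) now applies to both quantities.

Next give the two edges integer base weights $w=D(m!)^2$ and $\rho w$, with $1\le\rho\le D$. The probability that $yv$ is the lighter one is
$$\theta(\rho)=1-\frac{\max(0,\,1+\beta-\rho)^2}{2\beta^2\rho}.$$
This function is Lipschitz and nondecreasing, with values from $1/2$ to $1$. Moreover, $p_y=1-\theta(\rho)(1-p_v)$. The winning label of $y$ therefore compares $\theta(\rho)$ with $1/(2(1-p_v))\in[1/2,3/4]$, and either answer may be given in case of equality.

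Binary search over the integer $\rho w$ locates $p_v$ within $O(1/w)$. For large $m$ this determines $p_v$, since $m!\,p_v$ is an integer. The search makes $O(m\log m)$ calls of length $O(m\log m)$. For $\varepsilon\le1$, a winning-label algorithm with time $O(N^{k-2-\varepsilon})$ would thus compute $p_v$ on these instances in time $O(m^{k-1-\varepsilon/2})$. The proof of Theorem 3.3(a) excludes this. ∎
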